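# How Small Can the Student Be? The Regret Cost of Distilling an Exploration Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distilled Thompson sampling keeps a complex Bayesian model on a server and ships a small student policy to the devices that act. We determine how large the student must be. We consider contextual bandits with horizon $T$, finitely many actions, bounded rewards, and i.i.d. contexts from a known distribution. We take the worst case over reward functions whose optimal policy lies in a class $\Pi$. For every finite class and every context distribution, we characterize the best regret attainable when the deployed policies take $b$ bits in total. The bounds match up to factors polynomial in $\log T$ and $\log|\Pi|$, in both regret and size, once $b$ exceeds such a factor. They extend to VC classes, and the lower bound holds for every student architecture and training method.

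With two actions, $\widetilde O(\sqrt T)$ regret takes $\widetilde\Theta(\sqrt T)$ bits when the optimal policy is an interval of a continuous feature. It takes $\widetilde\Theta(T^{(p-1)/(2p+6)})$ bits when the optimal policy is a halfspace and contexts are uniform on a ball in $\mathbb R^p$, $p\ge2$. In both cases $O(\log T)$ bits describe the optimal policy to accuracy $1/T$. Exploration can therefore be exponentially harder to distill than the policy it is looking for. Our general upper bound controls description length, not decoding time.

## 1 Introduction

Posterior sampling is often too expensive to run at the moment a decision is needed. Namkoong, Daulton and Bakshy [16] proposed running it offline, training an explicit *student* policy to imitate it, and deploying only the student. Their regret bound is that of batch Thompson sampling plus an imitation error. They control this error by assuming that the student class contains the Thompson sampling policy.

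The method is useful only when the student is small, so it matters how large that assumption forces it to be. A student that stores the teacher's whole reward model can explore well [22], but storing that model is what distillation is meant to avoid. One would hope that a student slightly larger than the optimal policy is enough, however complicated the rewards are. The following example shows why this hope fails.

**Example 1 (Choosing a codec).** Consider a stylized version of the video upload problem in [16]. The context is a bandwidth, uniform on $[0,1]$. The actions are a default codec and a new one. The new codec helps on at most one interval, so the optimal policy is given by two numbers.

Split $[0,1]$ into $N$ bands. In a random half of them the new codec fails outright. In the others it is worse by a small amount $\delta$, except possibly in one band where it is better by $\delta$. Finding that band takes about $\delta^{-2}$ trials in most of the harmless bands.

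The server soon learns which bands are harmless, but it cannot pass this on in far fewer than $N$ bits. A small student must either experiment in the harmful bands too, at cost $N/\delta^2$, or miss the good band, at cost $T\delta/N$. For $N\le\sqrt T$ and the worst $\delta$, both costs are of order $T^{2/3}/N^{1/3}$. Thompson sampling pays $\widetilde O(\sqrt T)$. $\diamond$

**Theoretical contributions.** We prove that, up to logarithmic factors, this is the only obstruction to distillation. An *$(N,\rho)$-star* consists of a center policy and $N$ further policies. Each of the $N$ takes an action that no other member takes, on a set of contexts of probability at least $\rho$. When $N\le T\rho$, such a star forces regret of order

$$
T\rho\Big(\frac{N}{T\rho}\Big)^{1/2}\ \text{ on every learner},\qquad\qquad T\rho\Big(\frac{N}{T\rho}\Big)^{1/3}\ \text{ on students with at most } N/32 \text{ bits}
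$$

(Theorem 2). Conversely, for every finite class and context distribution, one scheme attains the largest of these costs up to logarithmic factors in regret and size, for all reward functions at once (Theorem 1). Undistilled batch Thompson sampling pays only the first cost (Theorem 3). Distillation thus changes the exponent from $1/2$ to $1/3$ on the stars that are larger than the student.

For two actions and a fixed VC class, this gives the following rates. They hold up to polylogarithmic factors once $b$ exceeds a polylogarithmic threshold.

| Policy class | Contexts | Regret with $b$ bits | Bits for $\widetilde O(\sqrt T)$ regret |
|---|---|---|---|
| Finite star number, e.g. thresholds | Any | at most $\sqrt T$ | polylogarithmic |
| Halfspaces in $\mathbb R^p$, $p\ge2$ | Uniform on a ball | $\sqrt T+T^{2/3}b^{-\frac{p+3}{3(p-1)}}$ | $T^{\frac{p-1}{2p+6}}$ |
| Contains all intervals of a feature | Feature has no atoms | $\sqrt T+T^{2/3}b^{-1/3}$ | $\sqrt T$ |

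**Methodology.** The server covers the policies that are still plausible, one scale at a time. When a few of them suffice at a given scale, it sends their names. Otherwise it sends only a flag. The device then builds its own cover of all policies compatible with what it already knows, and explores this larger region at a reduced rate. A cover can be large only if it contains a large star, which is why the construction matches the lower bound.

**Practical implications.** The lower bound extends to networks with real weights (Corollary 4). In the setting of Example 1, there are priors under which any class containing the batch Thompson sampling policies has pseudo-dimension nearly $\sqrt T$. More unlabeled contexts or a better imitation loss cannot remove this requirement.

## 2 Related work

Analyses of approximate Thompson sampling relate regret to a divergence from the exact algorithm [16, 19]. For linear bandits, small ensembles of reward models are known to suffice [13]. These results concern particular approximations and do not bound what an arbitrary small student can do. Without a size constraint, information-theoretic arguments give Bayes regret $O(\sqrt{KT\log|\Pi|})$ with $K$ actions [21, 23].

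The closest earlier result on the size of an exploration policy is Theorem 4 of Agarwal et al. [1]. It shows that solutions of their optimization problem may need about $\sqrt{KT/\log|\Pi|}$ policies in their support. That theorem applies to mixtures satisfying a particular variance constraint, for one hard class. Ours bounds regret itself, for any representation and every class.

Pase, Gündüz and Zorzi [17] study a server that observes contexts and transmits actions. They identify the communication rates separating linear from sublinear regret. Amani et al. [2] give communication bounds for linear reward models that are linear in the dimension. Huang et al. [12] prove a tradeoff between memory and batches in multi-armed bandits. They show that the set of heavily sampled arms must reveal a hidden set of good arms, and our lower bound uses the same idea.

Our stars are a distribution-dependent form of the star number of Hanneke and Yang [10], which Foster et al. [9] used for gap-dependent regret. Eldowa et al. [8] bound unconstrained regret through a different measure of overlap between policies. Letting a short fingerprint determine a superset is the idea behind the container method [3, 14]. We also use policy elimination [6], the implicit-exploration estimator [15], a standard batch grid [18], and the probability-matching argument of Russo and Van Roy [21].

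## 3 Distillation under a size budget

Contexts $S_t$ are drawn i.i.d. from a known distribution $\mathbb P_S$ on $\mathcal S$. The action set $\mathcal A$ has $K\ge2$ elements. In environment $\theta$, action $a$ in context $s$ yields an independent reward in $[0,1]$ with mean $f_\theta(a,s)$. Write $V_\theta(q)$ for the expected reward of a possibly randomized policy $q$. Throughout, $T\ge16$, and $c,C$ are positive constants that are universal unless stated otherwise.

A *scheme* chooses a policy $q_t$ before round $t$, as a function of the history and an independent random seed. The device then draws $A_t\sim q_t(\cdot\mid S_t)$. For a class $\Pi$ of deterministic policies,

$$
\mathrm{Regret}(T,\theta)=\sum_{t=1}^T\mathbb E\Big[\sup_{\pi\in\Pi}V_\theta(\pi)-V_\theta(q_t)\Big].
$$

Bayes regret is the average of this quantity over a prior. We call $\theta$ *realizable* if some $\pi_\theta\in\Pi$ maximizes $f_\theta(\cdot,s)$ at every $s$. In that case our regret is the one in [16].

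**Definition 1.** A scheme has *size* at most $b$ if, for each value of the seed, the sequence $(q_1,\dots,q_T)$ takes at most $2^b$ values as the history varies.

For example, $M$ deployments at fixed times of a student with $b_0$ bits have size at most $Mb_0$. The definition charges nothing for server computation, shared randomness, or anything installed on the device in advance. Let $\mathcal R(T,b)$ be the infimum, over schemes of size at most $b$, of the worst-case regret over realizable environments.

Let $\nu$ be the product of $\mathbb P_S$ and counting measure on $\mathcal A$. We identify a deterministic policy with its graph in $\mathcal S\times\mathcal A$. Thus $\nu(\pi\setminus\pi')=\mathbb P_S(\pi(S)\ne\pi'(S))$.

**Definition 2.** For $N\ge1$ and $\rho>0$, policies $\pi_0,\dots,\pi_N\in\Pi$ form an *$(N,\rho)$-star* with center $\pi_0$ if each *private set*

$$
B_i=\pi_i\setminus\bigcup_{0\le j\le N,\ j\ne i}\pi_j,\qquad i=1,\dots,N,
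$$

satisfies $\nu(B_i)\ge\rho$. Taking suprema over all stars, with $\sup\emptyset=0$, define

$$
\Phi=\sup\,\min\big\{T\rho,\ (TN\rho)^{1/2}\big\},\qquad
\Psi_k=\sup_{N\ge k}\,\min\big\{T\rho,\ (T^2N\rho^2)^{1/3}\big\}.
$$

Private sets are disjoint and avoid $\pi_0$, so $N\rho\le K-1$. Hence

$$
\Phi\le\sqrt{KT},\qquad \Psi_k\le (KT)^{2/3}k^{-1/3}. \tag{1}
$$

We now construct the student. Let $\Pi$ be finite and ordered, with $|\Pi|\ge2$. Fix an integer $k\ge1$ and set

$$
\varepsilon=\frac{\max\{1,\Phi,\Psi_k\}}{T},\qquad \ell=\lceil8\log T\rceil,\qquad L=\log(2|\Pi|T^2),\qquad r_j=(7/8)^j .
$$

Let $J$ be the first index with $r_J\le2\varepsilon$. Since $1/T\le\varepsilon\le1$, we have $J\le\ell$.

For $\mathcal F\subseteq\Pi$ and $\mathcal C\subseteq\mathcal S\times\mathcal A$, the routine $\mathrm{Greedy}(\mathcal F,\mathcal C,r)$ builds a list. It repeatedly appends the first $\pi\in\mathcal F$ that has measure more than $7r/8$ outside the union of $\mathcal C$ and the policies already listed. It stops when there is no such policy.

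> **Algorithm 1: Distilling a nonempty set $\mathcal V\subseteq\Pi$ of plausible policies**
>
> 1. Let $\pi_0$ be the first element of $\mathcal V$, and set $\mathcal C_0=\pi_0$.
> 2. For $j=0,\dots,J-1$, compute the list $\mathrm{Greedy}(\mathcal V,\mathcal C_j,r_j)$ and proceed as follows.
>    - If it has fewer than $2k$ entries, call the level *listed*. Spread weight $1/(2\ell)$ evenly over its entries, if there are any.
>    - Otherwise call the level *blind*. Replace the list by $\mathrm{Greedy}(\mathcal F_j,\mathcal C_j,r_j)$, where $\mathcal F_j=\{\pi\in\Pi:\nu(\pi\setminus\mathcal C_j)\le r_j\}$. For each entry $\pi$, form the *hybrid* that plays $\pi(s)$ if $(s,\pi(s))\notin\mathcal C_j$ and plays $\pi_0(s)$ otherwise. Spread weight $\varepsilon/(\ell r_j)$ evenly over the hybrids.
>    - Let $\mathcal C_{j+1}$ be the union of $\mathcal C_j$ and the policies in the final list.
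> 3. Put the remaining weight on $\pi_0$ and return the mixture $q$.

To measure how well a policy $q$ explores, fix a deterministic *base* $\pi_0$ with $\pi_0(s)\in\arg\max_a q(a\mid s)$. For $\eta>0$, define the *width*

$$
w_\eta(\pi)=\int_{\pi\setminus\pi_0}\frac{\eta}{q(a\mid s)+\eta}\,d\nu(s,a).
$$

See Appendix A for the proof of the following lemma.

**Lemma 1.** *Algorithm 1 returns a valid mixture with $q(\pi_0(s)\mid s)\ge1/2$. Moreover:*

1. *As $\mathcal V$ varies, $q$ takes at most $|\Pi|^{1+2k\ell}$ values.*
2. *For every $\theta$, $V_\theta(q)\ge\min_{\pi\in\mathcal V}V_\theta(\pi)-\varepsilon$.*
3. *For every $\pi\in\mathcal V$ and $\eta>0$, $w_\eta(\pi)\le2\varepsilon+8\ell^2\eta T\varepsilon^2$.*

## 4 Stars control regret

### 4.1 Regret of the distilled policy

We use batches of lengths

$$
n_m=\big\lceil T\varepsilon^{2^{1-m}}\big\rceil,\qquad m=1,2,\dots, \tag{2}
$$

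with the last batch cut off at round $T$. Since $n_m\ge T/2$ for $m\ge1+\log_2\log_2T$, the number of batches is $M\le2+\lceil\log_2\log_2T\rceil$. Since $T\varepsilon\ge1$, rounding costs at most a factor of two, and so

$$
n_1\le2T\varepsilon,\qquad n_{m+1}\sqrt{T/n_m}\le2T. \tag{3}
$$

From $n$ rounds of a policy $q$ with base $\pi_0$, we estimate $V_\theta(\pi)-V_\theta(\pi_0)$ by

$$
\widehat G(\pi)=\frac1n\sum_{t}\frac{R_t\,\big(\mathbf 1\{A_t=\pi(S_t)\}-\mathbf 1\{A_t=\pi_0(S_t)\}\big)}{q(A_t\mid S_t)+\eta}. \tag{4}
$$

The scheme starts from $\mathcal V_1=\Pi$. In batch $m$ it deploys the output of Algorithm 1 on $\mathcal V_m$. It computes $\widehat G_m$ from that batch with parameter $\eta_m$, and keeps

$$
\mathcal V_{m+1}=\Big\{\pi\in\mathcal V_m:\widehat G_m(\pi)\ge\max_{\pi'\in\mathcal V_m}\widehat G_m(\pi')-2e_m\Big\},
$$

where

$$
\eta_m=\frac1{\ell\varepsilon}\sqrt{\frac{L}{n_mT}},\qquad e_m=31\,\ell\varepsilon\sqrt{\frac{LT}{n_m}} .
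$$

**Theorem 1.** *Let $2\le|\Pi|<\infty$, let $\mathbb P_S$ be any known distribution, and let $k\ge1$ be an integer. The scheme above has size at most $Ck\log|\Pi|\log T\log\log T$. For every environment $\theta$, realizable or not,*

$$
\mathrm{Regret}(T,\theta)\le C\sqrt L\,\log T\,\log\log T\cdot\max\{1,\Phi,\Psi_k\}.
$$

See Appendix B for the proof. The number of actions enters only through the stars.

At blind levels the device must search over $\Pi$, which may be slow. Appendix A also gives a variant that avoids this search. Its student is a plain mixture of at most $1+2k\ell$ members of $\Pi$ and the uniform policy, so each decision takes one policy evaluation. The variant satisfies Theorem 1 with $\Phi$ and $\Psi_k$ replaced by their bounds in (1).

### 4.2 No student does better

**Theorem 2.** *For every class $\Pi$, every $\mathbb P_S$ and every $b\ge0$, there is a prior on realizable environments with Bernoulli rewards under which every scheme of size at most $b$ has Bayes regret at least*

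$$
c\,\max\{\Phi,\Psi_{32b}\}.
$$

*The scheme may depend on the prior.*

See Appendix C for the proof. Let $\Pi$ be finite and put $\Lambda=C\log|\Pi|\log T\log\log T$. For $b\ge\Lambda$, the two theorems give our main result:

$$
c\,\max\{\Phi,\Psi_{32b}\}\ \le\ \mathcal R(T,b)\ \le\ C\sqrt L\,\log T\,\log\log T\cdot\max\{1,\Phi,\Psi_{\lfloor b/\Lambda\rfloor}\}.
$$

The same bounds hold for the best Bayes regret under the worst prior on realizable environments.

### 4.3 The undistilled teacher

Let $\mathcal H_m$ be the history before batch $m$. Batch Thompson sampling deploys $\bar q_m(a\mid s)=\mathbb P(\pi_\theta(s)=a\mid\mathcal H_m)$.

**Theorem 3.** *Let $\Pi$ be finite, and let the prior be well specified and supported on realizable environments. On the grid (2) with $\varepsilon=\max\{1,\Phi\}/T$, batch Thompson sampling has Bayes regret at most $CL^{3/2}\log\log T\cdot\max\{1,\Phi\}$.*

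See Appendix B for the proof. Up to logarithmic factors, $\Phi$ is therefore the worst-case regret of the teacher, and $\Psi$ is the price of distilling it.

## 5 Student sizes for concrete classes

Theorem 1 extends to infinite classes by discretization. Apply it to a finite $\Pi'\subseteq\Pi$ that approximates every policy up to disagreement probability $1/T$. Every star of $\Pi'$ is a star of $\Pi$, and the approximation adds at most $1$ to the regret. If $K=2$ and $\Pi$ has VC dimension $v\ge1$, we can take $\log|\Pi'|\le Cv\log T$ [11]. The size is then at most $Ckv\log^3T$.

In the next three corollaries $K=2$. Tildes hide powers of $\log T$ and constants that depend on $v$, $p$ and the density bounds. See Appendix D for the proofs.

The *star number* $\mathfrak s$ of $\Pi$ [10] is the supremum of those $N$ for which there are contexts $s_1,\dots,s_N$ and policies $\pi_0,\dots,\pi_N\in\Pi$ with $\pi_i(s_j)\ne\pi_0(s_j)$ exactly when $i=j$.

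**Corollary 1 (Dichotomy).** *Let $\Pi$ have finite VC dimension $v\ge1$.*

1. *If $\mathfrak s<\infty$ and $b\ge C(\mathfrak s+1)v\log^3T$, then $\mathcal R(T,b)=\widetilde O(\sqrt T)$ for every $\mathbb P_S$.*
2. *If $\mathfrak s=\infty$ and $b\ge Cv\log^3T$, then $\sup_{\mathbb P_S}\mathcal R(T,b)=\widetilde\Theta(\sqrt T+T^{2/3}b^{-1/3})$.*

For many classes the second case does not need an unusual context distribution.

**Corollary 2 (Intervals).** *Let $\Pi$ have finite VC dimension $v$. Suppose it contains $s\mapsto\mathbf 1\{g(s)\in I\}$ for every interval $I$, including the empty one, where the real feature $g(S)$ has no atoms. Then for $b\ge Cv\log^3T$,*

$$
\mathcal R(T,b)=\widetilde\Theta\big(\sqrt T+T^{2/3}b^{-1/3}\big).
$$

This covers depth-two decision trees with a continuous feature. The plain-mixture student attains this rate.

For a fixed context distribution, intermediate exponents occur.

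**Corollary 3 (Halfspaces).** *Let $p\ge2$ and $\Pi=\{s\mapsto\mathbf 1\{\langle\beta,s\rangle>\beta_0\}:\beta\in\mathbb R^p,\beta_0\in\mathbb R\}$. Let $\mathbb P_S$ be supported on the unit ball, with a density that is bounded and bounded away from zero there. Then for $b\ge Cp\log^3T$,*

$$
\mathcal R(T,b)=\widetilde\Theta\Big(\sqrt T+T^{2/3}\,b^{-\frac{p+3}{3(p-1)}}\Big).
$$

In the plane, a student needs about $T^{1/10}$ bits to explore optimally for a policy with three parameters.

Real-valued weights do not escape the lower bound. The next statement allows any $K$.

**Corollary 4 (Real parameters).** *Suppose a scheme makes at most $M'$ deployments, at arbitrary times, from a fixed class of functions $(s,a)\mapsto q(a\mid s)$ with pseudo-dimension at most $W\ge1$. Put $b=CM'W\log(KT)$. Under the prior of Theorem 2, its Bayes regret is at least $c\max\{\Phi,\Psi_{32b}\}-1$.*

For two actions, a ReLU network of fixed depth with a sigmoid output has pseudo-dimension nearly linear in its number of weights [4].

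Now take the interval class of Example 1, large $T$, $M'=O(\log\log T)$ and $W\le\sqrt T/\log^CT$. The prior in Appendix C uses a star with $N=\lceil32b\rceil\le\sqrt T$. Theorem 3, applied to this star, bounds the regret of batch Thompson sampling by $O(\sqrt T\log^2T)$. For large $C$ this is below the bound of Corollary 4. Hence no class of pseudo-dimension $W$ contains the batch Thompson sampling policies for this prior and grid. The well-specification assumption of [16] fails for every student of that size.

## 6 Discussion

The size a student needs is governed by the stars of the policy class, and can be exponentially larger than the size of the optimal policy. The extra bits tell the device where experiments are cheap.

Our characterization takes the worst case over reward functions. A particular prior, such as a smooth Gaussian process, may admit a much smaller student, and we do not characterize individual priors. We also leave open the exact dependence on $\log|\Pi|$, and whether blind levels can be decoded efficiently for classes such as halfspaces.

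## Appendix A: Proof of Lemma 1

Since $T\varepsilon\ge\max\{\Phi,\Psi_k\}$, every $(N,\rho)$-star with $\rho>\varepsilon$ satisfies

$$
N\rho\le T\varepsilon^2,\qquad\text{and also}\qquad N\rho^2\le T\varepsilon^3\ \text{ if }N\ge k. \tag{5}
$$

**Weights and value.** For $j<J$ we have $r_j>2\varepsilon$, so each level receives weight at most $1/(2\ell)$. Thus $\pi_0$ keeps weight at least $1/2$.

A hybrid at level $j$ differs from $\pi_0$ with probability at most $r_j$, so its value is at least $V_\theta(\pi_0)-r_j$. Every other component of $q$ belongs to $\mathcal V$. The total loss relative to $\min_{\mathcal V}V_\theta$ is at most $\sum_{j<J}r_j\cdot\varepsilon/(\ell r_j)\le\varepsilon$. This proves part 2.

**Counting.** The outcome of a blind level is determined by $\mathcal C_j$ and $\pi_0$. Hence $q$ is determined by $\pi_0$ together with, for each level, either a flag or a list of fewer than $2k$ policies. Each level has at most $1+\sum_{i<2k}|\Pi|^i\le|\Pi|^{2k}$ possibilities. This proves part 1.

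**Invariant.** We claim that

$$
\nu(\pi\setminus\mathcal C_j)\le r_j\qquad\text{for all }\pi\in\mathcal V\text{ and }j\le J. \tag{6}
$$

This is clear for $j=0$. If it holds for $j$, then $\mathcal V\subseteq\mathcal F_j$. Whichever version of Greedy is used, it stops only when every $\pi\in\mathcal V$ has measure at most $7r_j/8=r_{j+1}$ outside $\mathcal C_{j+1}$.

**Greedy lists contain stars.** Let $\pi^1,\dots,\pi^n$, with $n\ge1$, be either of the lists computed at level $j$. Put $r=r_j$ and $G_i=\pi^i\setminus\mathcal C_j$. Both lists lie in $\mathcal F_j$, so $\nu(G_i)\le r$. By construction, $\nu(\bigcup_iG_i)>7nr/8$.

Let $\alpha$ be the measure of the set of points lying in exactly one $G_i$. Then

$$
\alpha+2\Big(\nu\big(\textstyle\bigcup_iG_i\big)-\alpha\Big)\le\sum_i\nu(G_i)\le nr,
$$

so $\alpha>3nr/4$. Suppose that exactly $n'$ of the sets $G_i$ contribute at least $r/2$ to $\alpha$. Then $\alpha\le n'r+(n-n')r/2$, which gives $n'>n/2$.

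Because $\pi_0\subseteq\mathcal C_j$, these $n'$ policies form an $(n',r/2)$-star with center $\pi_0$. Since $r/2>\varepsilon$, (5) gives

$$
nr_j\le4T\varepsilon^2,\qquad\text{and also}\qquad nr_j^2\le8T\varepsilon^3\ \text{ if }n\ge2k. \tag{7}
$$

**Width.** Let $N_j$ be the length of the final list at level $j$, and let $U_j=\mathcal C_{j+1}\setminus\mathcal C_j$. Fix $\pi\in\mathcal V$. The set $\pi\setminus\pi_0$ is the union of $\pi\setminus\mathcal C_J$ and the sets $\pi\cap U_j$. By (6), the first contributes at most $2\varepsilon$ to $w_\eta(\pi)$, and $\nu(\pi\cap U_j)\le r_j$. Levels with $N_j=0$ contribute nothing.

At a listed level, $q\ge1/(2\ell N_j)$ on $U_j$. By (7), the level contributes at most

$$
2\ell\eta N_jr_j\le8\ell\eta T\varepsilon^2.
$$

At a blind level, the hybrids cover $U_j$, so $q\ge\varepsilon/(\ell r_jN_j)$ on $U_j$. The longer of the two lists computed at this level has at least $\max\{2k,N_j\}$ entries. Applying (7) to it gives $N_jr_j^2\le8T\varepsilon^3$. The level therefore contributes at most

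$$
\ell\eta N_jr_j^2/\varepsilon\le8\ell\eta T\varepsilon^2.
$$

Summing over at most $\ell$ levels proves part 3. $\diamond$

**The plain-mixture variant.** Run Algorithm 1 with

$$
\varepsilon=\min\Big\{1,\ \max\big\{(K/T)^{1/2},\ (K^2/(kT))^{1/3}\big\}\Big\}.
$$

By (1), (5) still holds. At the first blind level $j$, give weight $\varepsilon/\ell$ to the uniform policy and skip to step 3. Since this level exists, $\varepsilon<1/2$.

The level produced at least $2k$ disjoint sets, each of measure more than $7r_j/8$, so $r_j\le K/k$. Also $q\ge\varepsilon/(\ell K)$ everywhere. For $\pi\in\mathcal V$, the set $\pi\setminus\mathcal C_j$ thus contributes at most $\ell\eta K^2/(k\varepsilon)\le\ell\eta T\varepsilon^2$ to the width. The uniform component costs at most $\varepsilon$ in value.

So Lemma 1 holds for this variant. The proof of Theorem 1 uses only Lemma 1 and $1/T\le\varepsilon\le1$, and therefore applies as well.

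## Appendix B: Proofs of the upper bounds

**Lemma 2.** *Fix $\theta$, a policy $q$ with base $\pi_0$, and $\eta>0$. For the estimator (4) based on $n$ independent rounds, let*

$$
\xi=\max_{\pi\in\Pi}\Big\{\big|\widehat G(\pi)-V_\theta(\pi)+V_\theta(\pi_0)\big|-3w_\eta(\pi)\Big\}.
$$

*Then $\mathbb E\xi\le L/(n\eta)$ and $\mathbb P(\xi>L/(n\eta))\le T^{-2}$.*

**Proof.** Fix $\pi$, let $G$ be one summand of (4), and put $D=V_\theta(\pi)-V_\theta(\pi_0)$. The summand vanishes when $\pi(S)=\pi_0(S)$, and $|\eta G|\le1$.

Write $h(a,s)=\eta/(q(a\mid s)+\eta)$. Since the base is a mode of $q$, we have $h(\pi_0(s),s)\le h(\pi(s),s)$. Direct computation gives

$$
\mathbb EG-D=\mathbb E\Big[\mathbf 1\{\pi(S)\ne\pi_0(S)\}\big((f_\theta h)(\pi_0(S),S)-(f_\theta h)(\pi(S),S)\big)\Big],
$$

$$
\eta\,\mathbb EG^2\le\mathbb E\Big[\mathbf 1\{\pi(S)\ne\pi_0(S)\}\big(h(\pi_0(S),S)+h(\pi(S),S)\big)\Big].
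$$

Hence $|\mathbb EG-D|\le w_\eta(\pi)$ and $\eta\,\mathbb EG^2\le2w_\eta(\pi)$.

Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\mathbb Ee^{\pm\eta G}\le\exp(\pm\eta D+3\eta w_\eta(\pi))$. Multiplying over rounds and summing over signs and policies gives $\mathbb Ee^{n\eta\xi}\le2|\Pi|$. Jensen's and Markov's inequalities give the two claims. $\diamond$

### B.1 Proof of Theorem 1

The batch times are fixed. By Lemma 1, the size is at most $M(1+2k\ell)\log_2|\Pi|$, which gives the size bound.

Apply Lemma 2 to each batch $m<M$, conditionally on the past. With probability at least $1-M/T^2\ge1-1/T$, the following holds for all these batches and all $\pi\in\mathcal V_m$. The error of $\widehat G_m(\pi)$ is at most

$$
6\varepsilon+24\ell^2\eta_mT\varepsilon^2+\frac{L}{n_m\eta_m}=6\varepsilon+25\,\ell\varepsilon\sqrt{\frac{LT}{n_m}}\le e_m .
$$

On this event, a best policy in $\Pi$ is never eliminated, and every member of $\mathcal V_{m+1}$ is within $4e_m$ of it in value. By Lemma 1 and (3), batch $m+1$ then has regret at most

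$$
n_{m+1}(4e_m+\varepsilon)\le5n_{m+1}e_m\le310\,\ell\sqrt L\,T\varepsilon.
$$

The first batch costs at most $2T\varepsilon$. The failure event costs at most $1\le T\varepsilon$ in expectation. Summing over the $M$ batches proves the theorem. $\diamond$

### B.2 Proof of Theorem 3

Fix $m<M$. Define $\widehat G$, $w_\eta$ and $\xi$ from batch $m$, with $q=\bar q_m$ and a pointwise mode of $q$ as the base. Given $\mathcal H_{m+1}$, let $\tilde\pi$ be an independent draw from the posterior of $\pi_\theta$.

The Bayes regret per round in batch $m+1$ is $\mathbb E[V_\theta(\pi_\theta)-V_\theta(\tilde\pi)]$. The functions $\widehat G$ and $w_\eta$ are $\mathcal H_{m+1}$-measurable, so each has the same expectation at $\tilde\pi$ as at $\pi_\theta$. Lemma 2, applied conditionally on $\theta$ and $\mathcal H_m$, gives

$$
\mathbb E[V_\theta(\pi_\theta)-V_\theta(\tilde\pi)]\le6\,\mathbb Ew_\eta(\pi_\theta)+\frac{2L}{n_m\eta}. \tag{8}
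$$

Given $\mathcal H_m$, the policy $\pi_\theta$ contains $(s,a)$ with probability $q(a\mid s)$. Actions other than the base have probability at most $1/2$. Therefore

$$
\mathbb E[w_\eta(\pi_\theta)\mid\mathcal H_m]\le\int_{\{q\le1/2\}}\min\{q,\eta\}\,d\nu. \tag{9}
$$

For $j\ge1$, let $E_j=\{2^{-j-1}<q\le2^{-j}\}$ and $n=2^j$. Draw a center and $n$ further policies independently from the posterior given $\mathcal H_m$. A point of $E_j$ lies in one of the $n$ private sets with probability $nq(1-q)^n\ge1/8$. So for some draw, the private sets have total measure at least $\nu(E_j)/8$.

Suppose the $i$-th largest private set has measure $\rho>0$. The center and the policies with the $i$ largest private sets form an $(i,\rho)$-star. Since $T\varepsilon\ge\Phi$, this gives $\rho\le\max\{\varepsilon,T\varepsilon^2/i\}$. Summing over $i\le n$,

$$
\nu(E_j)\le8\big(2^j\varepsilon+(1+j)T\varepsilon^2\big).
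$$

Thus $E_j$ contributes at most $8(\varepsilon+(1+j)\eta T\varepsilon^2)$ to (9).

We use this bound for $j\le\lceil\log_2(|\Pi|T)\rceil$. The remaining points contribute at most $1/T\le\varepsilon$, because $\nu(\{q>0\})\le|\Pi|$. Hence

$$
\mathbb Ew_\eta(\pi_\theta)\le C\big(L\varepsilon+L^2\eta T\varepsilon^2\big).
$$

With $\eta=1/(\varepsilon\sqrt{Ln_mT})$, the right side of (8) is at most $CL^{3/2}\varepsilon\sqrt{T/n_m}$. By (3), every batch, including the first, costs at most $CL^{3/2}T\varepsilon$. $\diamond$

## Appendix C: Proof of Theorem 2

Fix an $(N,\rho)$-star with private sets $B_1,\dots,B_N$, and put $\tau=T\rho$. Let $\delta$ and $u$ satisfy

$$
0<\delta\le\frac14,\qquad 0<u\le\min\Big\{\frac1{128\delta^2},\ \frac\tau2\Big\}. \tag{10}
$$

**The prior.** Declare each index $i$ *safe* or *harmful* by an independent fair coin, and write $Z$ for the vector of labels. In the *null* environment, rewards are Bernoulli with mean

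- $0$ on each harmful $B_i$,
- $1/2-\delta$ on each safe $B_i$,
- $1/2$ elsewhere.

In *alternative $i$*, the mean on $B_i$ is raised to $1/2+\delta$ if $i$ is safe, and nothing changes if $i$ is harmful. Independently of $Z$, choose the null with probability $1/2$ and each alternative with probability $1/(2N)$. Write $\mathbb P_0$ and $\mathbb P_i$ for the resulting laws, which include the randomness of $Z$ and the seed.

These environments are realizable. If the mean on $B_i$ was raised, then $\pi_i$ is optimal at every context. If no mean was raised, then $\pi_0$ is.

Define the *exposure* of $B_i$ by

$$
X_i=\sum_{t=1}^T\int_{B_i}q_t(a\mid s)\,d\nu(s,a)\le T\nu(B_i).
$$

Let $Q_+$ and $Q_-$ count the safe and the harmful indices, respectively, with $X_i>u$.

The regret is the expectation of a sum of nonnegative terms. Each harmful $i$ contributes $X_i/2$. Each safe $i$ that was not raised contributes $\delta X_i$. A raised $i$ contributes $\delta(T\nu(B_i)-X_i)$. Since $u\le\tau/2$, the Bayes regret $\mathrm{BR}$ satisfies

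$$
\mathrm{BR}\ \ge\ \frac u2\,\mathbb E_0\Big[\delta Q_++\frac{Q_-}2\Big]+\frac{\delta\tau}{4N}\sum_{i=1}^N\mathbb P_i(i\text{ safe},\ X_i\le u). \tag{11}
$$

**A lightly explored set cannot be tested.** Condition on the seed and on a value of $Z$ in which $i$ is safe. Stop the interaction just before the first round that would bring the cumulative exposure of $B_i$ above $u$. This is a stopping time, because $q_t$ is chosen before round $t$. The stopped history determines whether $X_i\le u$.

The expected number of plays in $B_i$ before stopping is at most $u$. Each such play contributes KL divergence $2\delta\log\frac{1+2\delta}{1-2\delta}\le16\delta^2$ between the null and alternative $i$. Other plays contribute none. By the chain rule and Pinsker's inequality, the stopped laws are within $\sqrt{8\delta^2u}\le1/4$ in total variation.

Each $i$ is safe with probability $1/2$. Averaging and summing over $i$ gives

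$$
\sum_{i=1}^N\mathbb P_i(i\text{ safe},\ X_i\le u)\ \ge\ \frac N2-\mathbb E_0Q_+-\frac N8. \tag{12}
$$

**A small student cannot avoid the harmful sets.** The set $I=\{i:X_i>u\}$ is a function of the deployed sequence. Given the seed, it therefore belongs to a family of at most $2^b$ sets, and this family does not depend on $Z$.

For any fixed $I$, let $Q_+(I)$ and $Q_-(I)$ count its safe and harmful members. Then

$$
\mathbb E_Z\,2^{(Q_+(I)-2Q_-(I))/2}=\Big(\frac{\sqrt2+1/2}{2}\Big)^{|I|}\le1 .
$$

Summing over the family gives $\mathbb E_0\,2^{(Q_+-2Q_-)/2}\le2^b$. By Jensen's inequality,

$$
\mathbb E_0Q_+\le2\,\mathbb E_0Q_-+2b. \tag{13}
$$

**Combining the bounds.** If $\mathbb E_0Q_+\le N/8$, then (11) and (12) give $\mathrm{BR}\ge\delta\tau/16$.

Otherwise (11) gives $\mathrm{BR}\ge\delta uN/16$. If in this case also $N\ge32b$, then (13) gives $\mathbb E_0Q_-\ge N/32$, and (11) gives $\mathrm{BR}\ge uN/128$. Thus

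$$
\mathrm{BR}\ge\min\Big\{\frac{\delta\tau}{16},\frac{\delta uN}{16}\Big\}\ \text{ always},\qquad
\mathrm{BR}\ge\min\Big\{\frac{\delta\tau}{16},\frac{uN}{128}\Big\}\ \text{ if }N\ge32b. \tag{14}
$$

Let $x=\min\{1,N/\tau\}$. The star contributes $\tau x^{1/2}$ to the supremum defining $\Phi$. If $N\ge32b$, it contributes $\tau x^{1/3}$ to the supremum defining $\Psi_{32b}$. We make two choices of parameters.

- Take $\delta=x^{1/2}/4$ and $u=\tau/(8N)$. Then (10) holds, and the first bound in (14) gives $\mathrm{BR}\ge\tau x^{1/2}/512$. When $x=1$, this also covers the contribution to $\Psi_{32b}$.
- If $N\ge32b$ and $x<1$, take $\delta=x^{1/3}/4$ and $u=x^{-2/3}/8$. Then (10) holds, and the second bound in (14) gives $\mathrm{BR}\ge\tau x^{1/3}/1024$.

The prior depends only on the star and $\delta$. Choosing a star within a factor of two of the larger supremum proves the theorem with $c=2^{-11}$. If there is no star, the claim is trivial. $\diamond$

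## Appendix D: Proofs of the corollaries

We first record a fact about two actions. Every star then has $N\rho\le1$. If $T\rho\le(T^2N\rho^2)^{1/3}$, then $T\rho\le N$. This gives $(T\rho)^2\le TN\rho\le T$, and hence $T^2N\rho^2\le T^{3/2}$.

So whenever $\Phi\ge c\sqrt T$, Theorem 2 gives

$$
\mathcal R(T,b)\ge c\big(\sqrt T+(T^2N\rho^2)^{1/3}\big)\qquad\text{for every }(N,\rho)\text{-star with }N\ge32b. \tag{15}
$$

**Proof of Corollaries 1 and 2.** If $\mathfrak s<\infty$, choosing one context from each private set shows that every star has $N\le\mathfrak s$. Hence $\Psi_{\mathfrak s+1}=0$, and Theorem 1 with (1) proves the first part of Corollary 1. The other upper bounds follow from Theorem 1 and (1) with $k=\lfloor b/(Cv\log^3T)\rfloor$.

In Corollary 2, the empty interval and $N$ disjoint intervals of probability $1/N$ form an $(N,1/N)$-star. Taking $N=1$ gives $\Phi\ge\sqrt T$. Taking $N=\lceil32b\rceil$ in (15) gives the lower bound.

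If $\mathfrak s=\infty$, then for every $N$ the uniform distribution on $N$ witnessing contexts has an $(N,1/N)$-star. The choice $N=1$ gives regret at least $c\sqrt T$. If $N=\lceil32b\rceil$ is at most $\sqrt T$, this choice gives regret at least $cT^{2/3}b^{-1/3}$. Otherwise $T^{2/3}b^{-1/3}\le C\sqrt T$, and the first choice suffices. $\diamond$

**Proof of Corollary 3.** Constants may depend on $p$ and the density bounds. We show that the largest possible $\rho$ for a given $N$ is of order $N^{-(p+1)/(p-1)}$. A closely related estimate for polytopes appears in [20].

To construct a star, choose $N$ unit vectors $z_i$ with pairwise angles at least $2\phi$, where $\phi=cN^{-1/(p-1)}$. The caps $\{s:\|s\|\le1,\ \langle z_i,s\rangle>\cos\phi\}$ are disjoint. Each has base radius of order $\phi$ and height of order $\phi^2$, so its volume is of order $\phi^{p+1}$. With the constant policy $0$ as center, the corresponding halfspaces form a star with $\rho\ge cN^{-(p+1)/(p-1)}$.

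For the converse we use Bronshtein's theorem ([5]; see also [7, Chapter 8]). It states that a family of convex subsets of the unit ball, whose pairwise symmetric differences have volume at least $t$, has log-cardinality at most $Ct^{-(p-1)/2}$.

Take any $(N,\rho)$-star. We may assume $N\ge16$, since $\rho\le1$. There is an action $a$ and a set of $n\ge N/2$ indices $i$ for which $\{s:(s,a)\in B_i\}$ has probability at least $\rho/2$. For each subset $I$ of these indices, the set

$$
D_I=\{s:\|s\|\le1,\ \pi_i(s)\ne a\text{ for all }i\in I\}
$$

is convex. If $i\in I\setminus I'$, then within the ball $\{s:(s,a)\in B_i\}\subseteq D_{I'}\setminus D_I$. These sets are disjoint for different $i$, so

$$
\mathbb P_S(D_I\triangle D_{I'})\ge|I\triangle I'|\,\rho/2.
$$

The Varshamov–Gilbert bound provides at least $2^{n/8}$ subsets with pairwise distances $|I\triangle I'|\ge n/8$. Bronshtein's theorem now gives $n\le C(n\rho)^{-(p-1)/2}$, which means $\rho\le CN^{-(p+1)/(p-1)}$.

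It follows that $\Phi$ is of order $\sqrt T$. It also follows that the supremum of $N\rho^2$ over stars with $N\ge k$ is of order $k^{-(p+3)/(p-1)}$. Theorem 1 with $v=p+1$ gives the upper bound, and (15) gives the lower bound. $\diamond$

**Proof of Corollary 4.** By Haussler's bound [11], a class of $[0,1]$-valued functions with pseudo-dimension at most $W$ contains a $t$-net of size at most $e(W+1)(2e/t)^W$ in $L^1(\mu)$, for any probability measure $\mu$. Take $\mu=\nu/K$ and $t=1/(KT^2)$.

Modify the scheme so that it deploys the net element nearest to the policy it would have chosen. The deployed sequence is now determined by $M'$ pairs, each consisting of a time and a net element. The modified scheme therefore has size at most $CM'W\log(KT)$.

While the two histories agree, the laws of the next observation differ by at most $1/T^2$ in total variation. The two runs can thus be coupled to coincide with probability at least $1-1/T$, so their expected total rewards differ by at most $1$. Applying Theorem 2 to the modified scheme completes the proof. $\diamond$
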